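\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\var}{var}

\begin{document}
\allowdisplaybreaks

\title{Peak Congestion and Loss of Memory in Non-stationary\\ Queues and Reflected Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a reflected Brownian motion or an $M(t)/M(t)/1$ queue that starts empty and has arbitrary time-varying coefficients. We prove two results about its peak mean congestion. First, among all such systems with a given peak, the one with constant coefficients has the largest initialization bias, for every warm-up length. Here length is measured by accumulated variance or by expected arrivals. This gives a sharp rule for planning simulations. Second, speeding up the coefficients never increases the peak, so the peak version of Ross's second conjecture holds for every profile. The second result fails for deterministic service. For general service times with bounded mean residual life, we obtain an exponential bound on memory in terms of the peak.
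\end{abstract}

\section{Introduction}

We study two models of a single server in a changing environment. The first is the reflected Brownian motion (RBM)
\begin{equation}\label{RBM}
dX(t)=\mu(t)\,dt+\sigma(t)\,dB(t)+dL(t),\qquad X(0)=0,
\end{equation}
where $\mu$ and $\sigma$ are deterministic and $L$ is the minimal regulator that keeps $X$ nonnegative. The second is the number in system $Q$ of an initially empty $M(t)/M(t)/1$ queue with arrival rate $\lambda(t)$ and service rate $\nu(t)$. Periods of overload are allowed in both. The \emph{peak} of a system is the supremum over time of $\EE X(t)$, or of $\EE Q(t)$.

\citet{MG} asked how long before time $t$ a simulation of such a system must be started. They proposed to estimate the answer by exact simulation of \eqref{RBM}, and to carry it over to a detailed queueing model with a heuristic safety factor. They also gave an analytic bound, which requires a linear envelope for the cumulative drift and which they expected to be loose. For birth--death queues, logarithmic-norm methods give bounds in terms of the rate functions; see \citet{Zeifman}. With constant coefficients the initial transient is well understood; see \citet{AW}, \citet{Whitt}, \citet{Asmussen}, and \citet{WG}.

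Our first result is that the constant-coefficient theory gives the exact worst case for the non-stationary problem. Suppose that the peak is at most $m$. Then the bias caused by starting empty is at most that of the time-homogeneous system whose steady-state mean is $m$. This holds for every warm-up length, measured in accumulated variance for RBM (Theorem \ref{memRBM}) and in expected arrivals for the queue (Theorem \ref{memQ}). Bounds in total variation follow. No envelope, periodicity, smoothness, or heavy-traffic approximation is needed, and the one input, $m$, is a quantity that a system's operator routinely observes.

Our second result concerns the effect of time scale on the peak. \citet{Ross} conjectured that fluctuations in the arrival rate increase the average delay, and that the average delay decreases as the fluctuations become faster. \citet{Rolski} proved the first conjecture. The second was proved under monotonicity assumptions on a random environment by \citet{CCP}, \citet{BR}, and \citet{MR}; see \citet{Leskela} for an account. \citet{Shmalo} recently gave counterexamples to its general form. For sinusoidal arrival rates, average and peak congestion were studied numerically by \citet{GKS} and \citet{GK}. Monotonicity in frequency is known for a different quantity, the principal eigenvalue of certain periodic parabolic operators, but it can fail there when the drift depends on time \citep{LLPZ}.

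We prove that, for peak congestion in our two models, Ross's second conjecture needs no assumption on the shape of the profile. If both coefficient functions are run $c$ times as fast, the peak is nonincreasing in $c$ (Theorem \ref{speed}). In this generality the corresponding statement for the time average is false. We do not settle the time-average conjecture for exponential service at a constant rate.

Section 2 treats the memory of RBM and Section 3 that of the Markovian queue. Section 4 proves monotonicity in speed. Section 5 considers general service times, and Section 6 gives two examples that delimit the monotonicity theorem. A maximum principle is proved in the Appendix.

\section{Planning Simulations from the Peak Mean Workload}

\begin{assumption}\label{A1}
The functions $\mu$ and $\sigma^2$ are locally integrable, and $\sigma^2>0$ almost everywhere.
\end{assumption}

Put $\Lambda(s,t)=\int_s^t\sigma^2(r)\,dr$. Let $X_s$ solve \eqref{RBM} on $[s,\infty)$ with the same Brownian motion and with $X_s(s)=0$. If $\tilde v_t$ is the last zero of $X$ in $[0,t]$, define
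\[
\tau_t=\Lambda(\tilde v_t,t).
\]
This is the age of the current busy period on the variance clock. As \citet{MG} observed, $X_s(t)=X(t)$ whenever $\tau_t\le\Lambda(s,t)$. We ask:
\begin{center}
\parbox{12cm}{\textit{If all we know is that the mean workload never exceeds $m$, how large can $\tau_t$ be, and how far can $X_s(t)$ be from $X(t)$?}}
\end{center}

The benchmark is RBM with unit variance and constant drift $-1/(2m)$. Its steady-state mean is $m$. When it starts from zero, its mean at time $v$ is $m-m\,g(v/4m^2)$, where
\[
g(x)=2(1+x)\bigl(1-\Phi(\sqrt x)\bigr)-2\sqrt x\,\phi(\sqrt x)
\]
and $\Phi,\phi$ are the standard normal distribution function and density \citep{AW}. Note that
\begin{equation}\label{gbound}
g(x)=2\int_0^\infty y^2\phi(y+\sqrt x)\,dy\le e^{-x/2}.
\end{equation}
We write $d_{TV}$ for the largest difference between the probabilities that two laws assign to an event.

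\begin{theorem}\label{memRBM}
Under Assumption \ref{A1}, suppose that $X(0)=0$ and $\EE X(r)\le m$ for $0\le r\le t$. Let $0\le s\le t$ and $v=\Lambda(s,t)$. Then
\begin{align}
0\le \EE X(t)-\EE X_s(t)&\le m\,g(v/4m^2),\label{bias}\\
\EE(\tau_t-v)^+&\le\int_v^\infty g(w/4m^2)\,dw,\label{age}\\
d_{TV}\bigl(X(t),X_s(t)\bigr)&\le \exp\bigl(1-v/8m^2\bigr).\label{tv}
\end{align}
In particular, $\EE\tau_t\le2m^2$. For each $v$, the upper bounds in \eqref{bias} and \eqref{age} become equalities for the benchmark as $t\to\infty$.
\end{theorem}

Thus a warm-up with accumulated variance $8m^2(1+\log(1/\epsilon))$ always achieves accuracy $\epsilon$ in total variation. The idea of the proof is that the bound on the peak forces the conditional bias to be at least as volatile as it is for the benchmark. We then use a time change, in the spirit of the comparison method of \citet{Hajek}.

\begin{proof}
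Reverse time at $t$ and pass to the variance clock, as in \citet{MG}. With $R=\Lambda(0,t)$, the net input becomes
\begin{equation}\label{rev}
Y(r)=F(r)+B(r),\qquad 0\le r\le R,
\end{equation}
where $F$ is deterministic and continuous, $F(0)=0$, and $B$ now denotes the reversed Brownian motion. Let $(\mathcal F_r)$ be its filtration and put $S(r)=\max_{q\le r}Y(q)$. Then $X(t)=S(R)$ and $X_s(t)=S(v)$. Also, $\tau=\tau_t$ is the maximizer of $Y$, which is a.s.\ unique \citep[Lemma 2.6]{KP}. The hypothesis says that
\begin{equation}\label{hyp}
\EE\max_{r\le q\le R}\bigl(Y(q)-Y(r)\bigr)\le m,\qquad 0\le r\le R.
\end{equation}

Define
\[
N(r)=\EE[S(R)\mid\mathcal F_r]-S(r),\qquad U(r)=\P(\tau>r\mid\mathcal F_r).
\]
The Malliavin derivative of $S(R)$ at $r$ is $I(\tau>r)$. The Clark--Ocone formula \citep{Nualart} therefore gives
\[
dN=U\,dB-dS.
\]
Hence $N$ is a continuous nonnegative supermartingale with $N(R)=0$.

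Fix $r$ with $\P(\tau=r)=0$, which excludes only countably many values. Let $T$ be the first time in $[r,R]$ at which $Y$ reaches the level $S(r)$, with $T=R$ if there is none. On $\{T=R\}$ we have $S(R)=S(r)$. On $\{T<R\}$ we have $\tau>r$ a.s.\ by uniqueness, and the strong Markov property and \eqref{hyp} give $\EE[S(R)-S(r)\mid\mathcal F_T]\le m$. Consequently,
\begin{equation}\label{key}
N(r)\le m\,U(r).
\end{equation}
By continuity, $N\le m$ throughout $[0,R]$.

For $\epsilon\geq0$, let $\zeta_\epsilon$ be the first time at which $N\le\epsilon$. Fix $\epsilon>0$. On $[0,\zeta_\epsilon)$ set
\[
Z=m\log(m/N)\ge0,\qquad C(r)=\int_0^r\bigl(mU(q)/N(q)\bigr)^2dq.
\]
By \eqref{key}, $C(r)\ge r$. It\^o's formula yields
\[
dZ=-\frac{mU}{N}\,dB+\frac{dC}{2m}+\frac mN\,dS.
\]
By the Dambis--Dubins--Schwarz theorem, the martingale part stopped at $\zeta_\epsilon$ is $W(C(r\wedge\zeta_\epsilon))$. Here $W$ is a Brownian motion on a possibly enlarged space, and each $C(r\wedge\zeta_\epsilon)$ is a stopping time of its filtration. Let
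\[
\Xi(w)=\max_{w'\le w}\Bigl(W(w)-W(w')+\frac{w-w'}{2m}\Bigr).
\]
Since $Z\ge0$ and $S$ is nondecreasing, $Z(r)\ge\Xi(C(r))$. That is,
\begin{equation}\label{dom}
N(r)\le m\,e^{-\Xi(C(r))/m},\qquad r<\zeta_\epsilon.
\end{equation}

The process $e^{-\Xi/m}$ is a bounded supermartingale, by It\^o's formula. For the benchmark with $R=\infty$, the process $S-Y$ has the law of $\Xi$. Its all-time maximum is exponential with mean $m$, so there $U=N/m=e^{-(S-Y)/m}$. It follows that
\[
\EE e^{-\Xi(w)/m}=g(w/4m^2),
\]
and also that equality holds for the benchmark in the limit.

Apply optional sampling at the time $C(v\wedge\zeta_\epsilon)\vee v$. From \eqref{dom} we get
\[
\EE X(t)-\EE X_s(t)=\EE N(v)\le\epsilon+m\,\EE e^{-\Xi(v)/m},
\]
which proves \eqref{bias}. Next, \eqref{key} implies $U\le mU^2/N=(N/m)\,C'$. Therefore
\[
\int_{v\wedge\zeta_\epsilon}^{\zeta_\epsilon}U(r)\,dr\le\int_v^\infty e^{-\Xi(w)/m}\,dw.
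\]
After $\zeta_0$ the supermartingale $N$ stays at zero, so $U=0$ almost everywhere there. Letting $\epsilon\downarrow0$ and taking expectations proves \eqref{age}. Since $\int_0^\infty g=1/2$, the case $v=0$ gives $\EE\tau\le2m^2$.

Finally, let $h=8m^2$. For $v\ge h$, \eqref{age} and \eqref{gbound} give
\[
\P(\tau>v)\le h^{-1}\EE\bigl(\tau-(v-h)\bigr)^+\le e^{1-v/h}.
\]
This proves \eqref{tv}, which is trivial when $v<h$.
\end{proof}

\section{Loss of Memory in the $M(t)/M(t)/1$ Queue}

We now show that the same extremal property holds for the queue itself.

\begin{assumption}\label{A2}
The rates $\lambda$ and $\nu$ are nonnegative and locally integrable.
\end{assumption}

For queues we write $\Lambda(s,t)=\int_s^t\lambda(r)\,dr$. Let $Q_s$ be the queue started empty at time $s$. Given $m>0$, put
\[
\rho=\frac{m}{1+m}.
\]
The benchmark $Q^\circ$ is the initially empty $M/M/1$ queue with arrival rate $1$ and service rate $1/\rho$. Its steady-state mean is $m$.

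\begin{theorem}\label{memQ}
Under Assumption \ref{A2}, suppose that $Q(0)=0$ and $\EE Q(r)\le m$ for $0\le r\le t$. Let $0\le s\le t$ and $v=\Lambda(s,t)$. Then
\[
d_{TV}\bigl(Q(t),Q_s(t)\bigr)\le\EE Q(t)-\EE Q_s(t)\le m-\EE Q^\circ(v).
\]
For each $v$, the second inequality becomes an equality for the benchmark as $t\to\infty$.
\end{theorem}

For $k\ge0$ let
\[
u_k(r)=\P(Q(r)\ge k),\qquad N_k(r)=\EE(Q(r)-k)^+,\qquad z_k=mu_k-N_k.
\]
Then $u_0=1$ and $N_k-N_{k+1}=u_{k+1}$. With a dot denoting the time derivative, put
\[
\cL h_k=\dot h_k-\lambda(h_{k-1}-h_k)-\nu(h_{k+1}-h_k),\qquad k\ge1.
\]
The forward equations give
\begin{equation}\label{forward}
\cL u_k=\cL N_k=0\quad(k\ge1),\qquad \dot N_k=\lambda u_k-\nu u_{k+1}\quad(k\ge0).
\end{equation}
We use the following maximum principle, which is proved in the Appendix.

\begin{lemma}\label{mp}
Let $h_k$, $k\ge0$, be uniformly bounded continuous functions on $[0,T]$ that are locally absolutely continuous on $(0,T]$ and have $h_k(0)\ge0$. Suppose that, for each $k$, either $h_k\ge0$ throughout or
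\[
\dot h_k\ge p_k(h_{k-1}-h_k)+q_k(h_{k+1}-h_k)\quad\text{a.e.}
\]
Here $p_0=0$, the functions $p_k,q_k$ are nonnegative, and $p_k+q_k\le\beta$ for one integrable function $\beta$. Then every $h_k$ is nonnegative.
\end{lemma}

If the peak is at most $m$, then $z_0\ge0$, and Lemma \ref{mp} gives
\begin{equation}\label{z}
z_k\ge0\quad(k\geq0),\qquad\text{and hence}\qquad N_{k+1}\le\rho N_k\quad(k\ge0).
\end{equation}
This is the analog of \eqref{key}.

\begin{proof}[Proof of Theorem \ref{memQ}]
With common arrivals and potential services, $Q-Q_s$ is a nonnegative integer. This gives the first inequality. The statement about equality follows from $\EE Q^\circ(t)\to m$. For the second inequality we may assume that $\Lambda(0,s)>0$, since otherwise $Q=Q_s$.

Give the jobs independent unit exponential sizes, and regard $\nu$ as the speed of the server. Let $V,V_s,V^\circ$ be the workloads corresponding to $Q,Q_s,Q^\circ$. Each workload has the same mean as its queue length. For $x\in\mathbb R$ put $n(r,x)=\EE(V(r)-x)^+$, and define $n_s$ and $n^\circ$ in the same way. The benchmark's steady-state version is
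\[
n^*(x)=me^{-(1-\rho)x}\quad(x\ge0),\qquad n^*(x)=m-x\quad(x<0).
\]
Let $\cK h(x)=\EE h(x-\xi)-h(x)$, where $\xi$ is a unit exponential.

\emph{Step 1: $n$ is steeper than $n^*$.} For $x\ge0$,
\[
n(r,x)=\sum_{k\ge0}e^{-x}\frac{x^k}{k!}N_k(r).
\]
So \eqref{z} gives $-\partial_xn\ge(1-\rho)n$ for $x>0$, while $-\partial_xn=1$ for $x<0$. At height $l$, the absolute slope of $n^*$ is $(1-\rho)l<1$ if $l<m$, and is $1$ if $l>m$. Since $n(r,0)\le m$, the graph of $n(r,\cdot)$ is at least as steep as that of $n^*$ at each height. Therefore
\begin{equation}\label{steep}
n(r,x)=n^*(x^*)\quad\Longrightarrow\quad n(r,x-y)\ge n^*(x^*-y)\ \text{ for all }y\ge0.
\end{equation}

\emph{Step 2: a convex transform.} Define $\Gamma(w,l)$ for $w\geq 0$ and $l>0$ by
\[
\Gamma(w,n^*(x))=n^\circ(w,x),\qquad x\in\mathbb R.
\]
It is continuously differentiable on $[0,\infty)\times(0,m]$, and $\partial_l\Gamma=1$ for $l>m$. At $l=m$ we use the left derivative.

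Let $T_x$ be the first passage time of the benchmark's net input above $x\ge0$. By time reversal, $\P(V^\circ(w)>x)=\P(T_x\le w)$. Tilt the net input exponentially by its Cram\'er root $1-\rho$. Under the tilted law $\widetilde\P$, the overshoot is exponential with rate $\rho$ and is independent of $T_x$. Hence $\P(T_x\le w)=\rho e^{-(1-\rho)x}\,\widetilde\P(T_x\le w)$, which means that
\[
\partial_l\Gamma(w,n^*(x))=\widetilde\P(T_x\le w).
\]
The right side is nonincreasing in $x$. So $\Gamma(w,\cdot)$ is convex, with slope in $[0,1]$.

For $x\ge0$, the benchmark satisfies
\[
\partial_wn^\circ=\cK n^\circ+\rho^{-1}\partial_xn^\circ,\qquad 0=\cK n^*+\rho^{-1}\partial_xn^*.
\]
Put $\Delta_w(l',l)=\Gamma(w,l')-\Gamma(w,l)-\partial_l\Gamma(w,l)(l'-l)$. For $l=n^*(x^*)\le m$, the two equations give
\[
\partial_w\Gamma(w,l)=\EE\,\Delta_w\bigl(n^*(x^*-\xi),l\bigr).
\]
By convexity, $\Delta_w(l',l)$ is nondecreasing in $l'\ge l$. Using \eqref{steep}, we obtain
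\begin{equation}\label{sub}
\partial_w\Gamma(w,n)+\partial_l\Gamma(w,n)\,\cK n\le\cK\bigl[\Gamma(w,n)\bigr]
\end{equation}
at every point $(r,x)$ with $s\le r\le t$ and $x\ge0$.

\emph{Step 3: comparison.} Let
\[
D(r,x)=\Gamma\bigl(\Lambda(s,r),n(r,x)\bigr)-n_s(r,x).
\]
Since $\Gamma(0,l)=(l-m)^+$, we have $D(s,\cdot)\le0$. Since the slope of $\Gamma$ is at most one, $D(r,x)\le D(r,0)$ for $x<0$. Thus $\bar D(r)=\sup_xD(r,x)^+$ is at most $m$, and the supremum may be taken over $x\ge0$.

Fix $r'\in[s,t]$ and $x\ge0$, and let $x(r)=x+\int_r^{r'}\nu(q)\,dq$ for $s\le r\le r'$. The process $(V(r)-x(r))^+$ changes only at arrivals. Hence
\[
\frac{d}{dr}n(r,x(r))=\lambda(r)\,\cK n(r,x(r)),
\]
and the same holds for $n_s$. By \eqref{sub},
\[
\frac d{dr}D(r,x(r))\le\lambda\,\cK D\le\lambda(\bar D-D).
\]
It follows that $\bar D(r')\le\int_s^{r'}\lambda(r)\bar D(r)\,dr$, so $\bar D=0$ by Gronwall's inequality. Finally,
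\[
\EE Q_s(t)=n_s(t,0)\ge\Gamma\bigl(v,\EE Q(t)\bigr)\ge\Gamma(v,m)-\bigl(m-\EE Q(t)\bigr),
\]
and $\Gamma(v,m)=\EE Q^\circ(v)$.
\end{proof}

\section{Peak Congestion and the Speed of the Environment}

For $c>0$, let $X^{(c)}$ be the RBM with coefficients $\mu(ct)$ and $\sigma(ct)$. Let $Q^{(c)}$ be the queue with rates $\lambda(ct)$ and $\nu(ct)$. Both start empty. Over $[0,T/c]$ these systems pass through the same sequence of conditions for every $c$.

\begin{theorem}\label{speed}
Let $0<T\le\infty$. Under Assumptions \ref{A1} and \ref{A2}, respectively, the peaks
\[
\sup_{0\le t<T/c}\EE X^{(c)}(t)\qquad\text{and}\qquad\sup_{0\le t<T/c}\EE Q^{(c)}(t)
\]
are nonincreasing functions of $c$.
\end{theorem}

\begin{remark}
For a stable periodic system started empty, the mean at each phase increases to its equilibrium value as the cycles go by. The case $T=\infty$ therefore shows that the peak of the periodic equilibrium is nonincreasing in the frequency, for every waveform. It also shows that a value of $m$ found at one frequency may be used in Theorems \ref{memRBM} and \ref{memQ} at all higher frequencies.
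\end{remark}

It suffices to treat $T<\infty$. Put $a=1/c$. After rescaling time to $[0,T]$, the coefficients become $(a\mu,a\sigma^2)$ or $(a\lambda,a\nu)$. Let $M(a)$ be the resulting peak. The mean is jointly continuous in $(t,a)$, so the peak is attained and $M$ is continuous. We need only show that the lower right Dini derivative of $M$ is everywhere nonnegative. Absorbing $a$ into the coefficients, we may work at $a=1$. Let $m=M(1)$, and let $t^*$ be a time at which it is attained.

\subsection{Proof for RBM}

Use the representation \eqref{rev} at time $t^*$, with maximizer $\tau$. Then $\EE[F(\tau)+B(\tau)]=m$. Extend $B$ to $[0,\infty)$. By Theorem \ref{memRBM},
\[
\EE B(\tau)\le\frac{\EE\tau}{2m}+\EE\sup_{r\ge0}\Bigl(B(r)-\frac r{2m}\Bigr)\le2m.
\]
For $a>1$ the reversed net input is $aF+\sqrt aB$. Evaluating it at $\tau$ gives
\[
M(a)\ge am-(a-\sqrt a)\,\EE B(\tau)\ge m-m(\sqrt a-1)^2.
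\]
So the Dini derivative at $a=1$ is nonnegative. \qed

\subsection{Proof for the Queue}

Adding or deleting one arrival or potential service changes the queue length by at most one at every later time. Hence the peak is Lipschitz in the rates for the $L^1$ norm. We may therefore assume that $\lambda$ and $\nu$ are continuous and positive.

The sequence $(N_k)$ then solves an affine differential equation in $\ell^\infty$ with bounded continuous coefficients, so it depends smoothly on $a$. Let $A_k=\partial N_k/\partial a$ at $a=1$. The Dini derivative is at least $A_0(t^*)$. Since $N_0(t^*)=m$, the following lemma completes the proof of Theorem \ref{speed}.

\begin{lemma}\label{entropy}
Let $\lambda,\nu$ be continuous and positive, let $N_0\le m$ on $[0,T]$, and let $\rho=m/(1+m)$. Then, on $(0,T]$,
\[
(1+\rho)A_0\ge-N_0\log(m/N_0)-\rho(m-N_0).
\]
\end{lemma}

\begin{proof}
Set $A_{-1}=A_0$. Differentiating the forward equations with respect to $a$ gives
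\begin{equation}\label{Aeq}
\dot A_k=\lambda(A_{k-1}-A_k)+\nu(A_{k+1}-A_k)+\lambda u_k-\nu u_{k+1},\qquad k\ge0.
\end{equation}
For $k\geq0$ define $H_k=R_k+\Psi_k$, where
\begin{align*}
R_k&=\rho A_{k-1}+A_k,\\
\Psi_k&=-m\,u_k\log\frac{u_k}{\rho^k}-N_k\log\frac{N_k}{m\rho^k}+\bigl(\rho-(1-\rho)k\bigr)z_k,
\end{align*}
with $0\log0=0$. The lemma asserts that $H_0\ge0$. We prove this by applying Lemma \ref{mp} to $H$.

By \eqref{z}, $N_k\le m\rho^k$ and $u_{k+1}\le m\rho^{k}$, so $H$ is bounded. It is continuous. It is differentiable at positive times, because $u_k$ and $N_k$ are then positive. Initially $H_0=\rho m$, and $H_k=0$ for $k\ge1$.

\emph{The case $k\ge1$.} Let $h$ be a positive sequence with $\cL h_k=0$, and let $C>0$ be a constant. Direct calculation and the inequality $x\log(x/y)\ge x-y$ give
\begin{align*}
\cL\Bigl(-h_k\log\frac{h_k}{C\rho^k}\Bigr)
={}&\lambda\Bigl(h_{k-1}\log\frac{\rho h_{k-1}}{h_k}-h_{k-1}+h_k\Bigr)
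+\nu\Bigl(h_{k+1}\log\frac{h_{k+1}}{\rho h_k}-h_{k+1}+h_k\Bigr)\\
\ge{}&\bigl(\nu(1-\rho)-\lambda/m\bigr)h_k.
\end{align*}
We apply this to $h=u$ and to $h=N$. We also have $\cL z_k=0$, $\cL(kz_k)=\lambda z_{k-1}-\nu z_{k+1}$, and, by \eqref{Aeq},
\[
\cL R_k=\lambda(\rho u_{k-1}+u_k)-\nu(\rho u_k+u_{k+1}).
\]
Adding these contributions,
\begin{align*}
\cL H_k\ge{}&\lambda\bigl[\rho u_{k-1}-N_k/m-(1-\rho)z_{k-1}\bigr]\\
&+\nu\bigl[(1-\rho)(mu_k+N_k+z_{k+1})-\rho u_k-u_{k+1}\bigr].
\end{align*}
Now use $(1-\rho)m=\rho$, together with
\[
z_{k-1}=mu_{k-1}-u_k-N_k,\qquad z_{k+1}=(1+m)u_{k+1}-N_k.
\]
The second bracket vanishes, and the first equals $(1-\rho)z_k/m$. Hence $\cL H_k\ge0$ by \eqref{z}.

\emph{The case $k=0$.} Put $\ell=\log(m/N_0)\ge0$, so that $\Psi_0=N_0\ell+\rho(m-N_0)$. Since $R_1-R_0=A_1-A_0$, equations \eqref{forward} and \eqref{Aeq} give
\[
\dot R_0=(1+\rho)\bigl[\nu(R_1-R_0)+\lambda-\nu u_1\bigr],\qquad
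\dot\Psi_0=(\ell-1-\rho)(\lambda-\nu u_1).
\]
The same logarithmic inequality as before gives
\[
-mu_1\log\frac{u_1}\rho\le m(\rho-u_1),\qquad
-N_1\log\frac{N_1}{m\rho}\le N_1\ell+\rho N_0-N_1.
\]
Using $N_0=N_1+u_1$ and $z_1=mu_1-N_1$, we obtain
\begin{align*}
\Psi_1-\Psi_0&\le-u_1\ell-mu_1+2\rho N_0-N_1+(2\rho-1)z_1\\
&=-u_1\ell+2u_1\bigl(\rho-(1-\rho)m\bigr)=-u_1\ell.
\end{align*}
Therefore
\[
\dot H_0-(1+\rho)\nu(H_1-H_0)\ge\ell(\lambda-\nu u_1)+(1+\rho)\nu u_1\ell=\ell(\lambda+\rho\nu u_1)\ge0.
\]
Lemma \ref{mp} now shows that $H\ge0$.
\end{proof}

\section{Queues with General Service Times}

Let $V$ be the workload of an initially empty queue with Poisson arrival rate $\lambda(t)$, server speed $\nu(t)$, and i.i.d.\ positive job sizes distributed as $\xi$. Let $V_s$ be the same queue started empty at time $s$. We assume that the job size has bounded mean residual life, as bounded, gamma, and phase-type sizes do.

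\begin{assumption}\label{A3}
There is a $b<\infty$ such that $\EE(\xi-y)^+\le b\,\P(\xi>y)$ for all $y\ge0$.
\end{assumption}

Given $m>0$, put
\[
\nu^*=\EE\xi+\frac{\EE\xi^2}{2m},\qquad d=2m+b,\qquad \kappa(\theta)=\theta\nu^*-\bigl(\EE e^{\theta\xi}-1\bigr).
\]
By the Pollaczek--Khinchine formula, the $M/G/1$ queue with arrival rate $1$ and speed $\nu^*$ has a stationary workload $V^*$ with mean $m$. Under Assumption \ref{A3}, $\kappa(\theta)>0$ for all small $\theta>0$.

\begin{proposition}\label{general}
Under Assumptions \ref{A2} and \ref{A3}, suppose that $\EE V(r)\le m$ for $0\le r\le t$. Then
\begin{equation}\label{envelope}
\int_r^{r'}\nu(q)\,dq\ge\nu^*\Lambda(r,r')-d,\qquad 0\le r\le r'\le t.
\end{equation}
Moreover, for $0\le s\le t$ and every $\theta>0$ with $\kappa(\theta)>0$,
\begin{equation}\label{chernoff}
d_{TV}\bigl(V(t),V_s(t)\bigr)\le\frac{\theta(\nu^*-\EE\xi)}{\kappa(\theta)}\exp\bigl(2\theta d-\kappa(\theta)\Lambda(s,t)\bigr).
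\end{equation}
\end{proposition}

The best exponent in \eqref{chernoff} is $\sup_\theta\kappa(\theta)$. This is the classical exponential decay rate of the busy period in the stationary queue with mean workload $m$.

\begin{proof}
Since $V_r\le V$, the mean of $V_r$ is at most $m$ on $[r,t]$. The variable $V_r(r')$ is the maximum of the reversed net input, which can first exceed a level $x\ge0$ only by a jump. The overshoot has conditional mean at most $b$. The further gain after that jump has conditional mean at most $m$. Hence
\[
\EE(V_r(r')-x)^+\le(m+b)\,\P(V_r(r')>x).
\]
Integrating over $x$ gives $\EE V_r(r')^2\le2m(m+b)$.

Let $i(q)=\nu(q)\P(V_r(q)=0)$ be the expected rate of unused capacity. The equations for the first two moments are
\[
\frac d{dq}\EE V_r=\lambda\,\EE\xi-\nu+i,\qquad
\frac d{dq}\var V_r=\lambda\,\EE\xi^2-2i\,\EE V_r.
\]
The second equation gives
\[
\int_r^{r'}i(q)\,dq\ge\frac{\EE\xi^2}{2m}\Lambda(r,r')-(m+b).
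\]
Substituting this in the first proves \eqref{envelope}.

By \eqref{envelope}, $V(s)$ is stochastically smaller than $V^*+d$. Let $J$ be the work that arrives in $(s,t]$, which is independent of $V(s)$. The workloads $V(t)$ and $V_s(t)$ agree unless $V(s)+J>\int_s^t\nu(q)\,dq$. With $V^*$ independent of $J$, this event has probability at most
\[
\P\bigl(V^*+J+2d>\nu^*\Lambda(s,t)\bigr)\le\EE e^{\theta V^*}\exp\bigl(2\theta d-\kappa(\theta)\Lambda(s,t)\bigr).
\]
Finally, $\EE e^{\theta V^*}=\theta(\nu^*-\EE\xi)/\kappa(\theta)$ by the Pollaczek--Khinchine transform formula.
\end{proof}

\section{Examples}

\subsection{The Time Average Can Increase with the Speed}

Let $(\lambda,\nu)$ equal $(0,1)$ during the first half of each period and $(90,100)$ during the second half. Consider the periodic equilibrium at speed $c$. Since $\lambda\le0.9\,\nu$, Lemma \ref{mp} applied to $0.9^k-u_k$ shows that the mean never exceeds $9$.

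As $c\downarrow0$, the mean tends to zero at each interior phase of the first half-period. So the limit superior of its time average is at most $4.5$.

As $c\to\infty$, the cumulative rates over any window of fixed length approach those of the $M/M/1$ queue with rates $45$ and $50.5$. Bound the queue below by one that starts empty at the beginning of the window, and then let the window grow. This shows that the limit inferior of the time average is at least $90/11>8$.

Thus the time average is larger at high speed than at low speed, although the peak is nonincreasing.

\subsection{Deterministic Service}

Let each job take exactly one unit of time. Let Poisson arrivals occur in three very short bursts at times $0$, $1/2$, and $1$, with expected counts $\epsilon$, $\epsilon/2$, and $3\epsilon/4$. We compute to first order in $\epsilon$, as the burst lengths tend to zero. The mean workloads just after the bursts are
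\[
\epsilon,\qquad \tfrac12\epsilon+\tfrac12\epsilon,\qquad \tfrac14\epsilon+\tfrac34\epsilon,
\]
so the peak is $\epsilon$. At speed $c=10/9$, the burst times and the expected counts are both multiplied by $0.9$. The mean workload just after the third burst becomes
\[
0.9\,\epsilon\,\bigl(0.1+0.5\times0.55+0.75\bigr)=1.0125\,\epsilon.
\]
The peak therefore increases when $\epsilon$ is small and the bursts are short. So Theorem \ref{speed} does not extend to all service time distributions.

\appendix
\section{Proof of Lemma \ref{mp}}

\begin{proof}
Let $e(t)=\sup_k\max(-h_k(t),0)$, which is bounded and measurable. For each $k$ at which the differential inequality is assumed,
\[
\dot h_k+(p_k+q_k)h_k\ge-\beta e\quad\text{a.e.}
\]
Multiply by the integrating factor, integrate over $[\delta,t]$, and let $\delta\downarrow0$. Since $h_k(0)\ge0$, this gives
\[
h_k(t)\ge-\int_0^t\beta(r)e(r)\,dr.
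\]
The same bound is trivial for the remaining $k$. Hence $e(t)\le\int_0^t\beta(r)e(r)\,dr$, and Gronwall's inequality gives $e=0$.
\end{proof}

\end{document}
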